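# Optimally Discretized Weak Estimation: The Number of States Needed for Exponential Forgetting at Polynomial Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak estimator follows a changing distribution by averaging its observations with weights that fade over about $N$ steps. Discretizing it means replacing the real-valued average by a finite automaton. We determine, up to constant factors, how many states the automaton needs to stay within root-mean-square distance $\varepsilon$ of the continuous estimator on *every* input sequence. The number $r$ of symbols is fixed, $N$ is large, and $N^{-\alpha_0}\le\varepsilon\le N^{-1/2}$ for an arbitrary fixed $\alpha_0$. For the exponential average and time-invariant randomized automata, the answer is the $(r-1)$-th power of

$$\max\Big\{N(\varepsilon^2N)^{-1/(r+1)},\ \max_{j\ge1}\min\big(N^j,\varepsilon^{-2j/(2j-1)}\big)\Big\}.$$

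Thus the Stochastic Discretized Weak Estimator has the optimal order of size at its own accuracy, $N^{-1/2}$. At accuracy $N^{-\alpha}$, however, stochastic rounding on a refined uniform grid is polynomially wasteful unless $\alpha+1/2$ is an integer. There are also infinitely many ranges in which a polynomial gain in accuracy costs only a constant factor in states.

We obtain the corresponding law for deterministic automata. Both laws extend to stable, controllable linear forgetting rules of any fixed order $m$, provided that the automaton has a clock or $\varepsilon\le N^{-3m}$.

**Keywords:** *Weak Estimators, Learning Automata, Non-Stationary Environments, State Complexity, Stochastic Rounding*

## 1 Introduction

An estimator that operates in a non-stationary environment has to forget. The simplest way is to move the current estimate a fraction $1/N$ of the way towards each new observation. This exponential average is the Stochastic Learning Weak Estimator (SLWE) of Oommen and Rueda [10].

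Yazidi, Oommen, Horn and Granmo [17] asked how this rule should be turned into a finite automaton. They showed that the obvious fixed-step walk fails, and proposed a randomized, state-dependent walk called the Stochastic Discretized Weak Estimator (SDWE). Their analysis is for a stationary source, and they point to the lack of a formal treatment of strictly non-stationary ones. They also suggest combining estimators with different time scales.

Behind these issues lies a basic question: *what is the best way to discretize a weak estimator?* We pose it without any model of the environment. The automaton must reproduce the continuous estimate to accuracy $\varepsilon$ after every input sequence. It then inherits the root-mean-square tracking error of the continuous rule, up to an additive $\varepsilon$, whatever process generates the observations. The sampling noise of the continuous rule is of order $N^{-1/2}$, so we study $\varepsilon\le N^{-1/2}$, where discretization is not the dominant error.

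The usual round-off calculation suggests an answer. About $N$ rounding errors are present at any time, so the grid spacing should be $\varepsilon/\sqrt N$ with random rounding and $\varepsilon/N$ with deterministic rounding. We show that, on the scale $\varepsilon=N^{-\alpha}$, this answer is right only for isolated values of $\alpha$, and we find the correct one.

## 2 Related Work and State-of-the-Art

Finite-memory estimation has mainly been studied for independent, identically distributed data [4]. The binomial chain underlying the SDWE goes back to Samaniego [13], and its multinomial form to Ryabko's imaginary sliding window [12]. Leighton and Rivest [8] proved that $S$ states give an optimal squared error of order $1/S$ for a fixed coin. Berg, Ordentlich and Shayevitz [3] attained this order deterministically. Meron and Feder [9] studied finite-state prediction of individual sequences, where the criterion is average regret.

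A second line of work concerns counting in data streams. Braverman, Garg and Woodruff [5] and Aden-Ali, Han, Nelson and Yu [1] proved randomized lower bounds that are tight up to a constant factor in the number of *bits*. Such bounds do not determine the exponent of the number of states. Wang [15] treated deterministic counters. Recently, Wu, Wang and Deng [16] determined the cost of working memory for estimating a fixed Gaussian mean with a clock. These problems do not involve forgetting.

Finally, stochastic rounding [6] is a standard way to maintain an exponential average in low precision, for example in optimizers [14]. We know of no earlier work that determines the optimal number of states for an exponential average over the range of accuracies considered here.

Several of our tools are borrowed. We use Ruzsa's covering argument [11] and Prouhet's cancellation of moments [2]. Exact integer accumulation between infrequent roundings is familiar from filter design [7]. Inputs with many time scales appear in [1], bounding boxes for deterministic states in [15], and an accounting of the losses of conditional means in [16].

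### 2.1 Contributions of the Paper

For a fixed alphabet and $N^{-\alpha_0}\le\varepsilon\le N^{-1/2}$, we prove the following.

- We determine, within constant factors, the number of states needed to discretize the SLWE. The automaton may be randomized or deterministic, with or without a clock.
- We do the same for every stable, controllable linear rule of fixed order $m$, when a clock is available or $\varepsilon\le N^{-3m}$. This includes banks and cascades of exponential averages.
- We show that the SDWE has the optimal order of size at accuracy $N^{-1/2}$, even among automata with a clock.
- We exhibit plateaus. For example, a randomized discretization of the SLWE needs $\Theta(N^{2(r-1)})$ states throughout $N^{-5/3}\le\varepsilon\le N^{-3/2}$.

## 3 The Families of Automata

An automaton has $S$ states and a fixed initial state. It changes state after each symbol, and each state carries an output. We classify automata in two ways.

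A *randomized* automaton uses fresh random choices in its transitions, and a *deterministic* one does not. We treat both together by setting

$$\gamma=\tfrac12\ \text{ (randomized)},\qquad \gamma=1\ \text{ (deterministic)}.$$

A *time-invariant* automaton, such as the SDWE, always uses the same transitions and outputs. A *clocked* automaton may let both depend on the number of symbols read. Every time-invariant automaton is in particular a clocked one. In all cases the automaton may be designed for the given $N$ and $\varepsilon$.

## 4 A Direct Discretization

### 4.1 Definitions

The symbols are $1,\dots,r$, where $r\ge2$, and we put $d=r-1$. Let $u_1,\dots,u_d$ be the unit row vectors of $\mathbb R^d$, and let $u_r=0$.

A *linear weak estimator of order $m$* is given by a matrix $A\in\mathbb R^{m\times m}$ and a column vector $b\in\mathbb R^m$. We assume that it is stable (the eigenvalues of $A$ have negative real parts) and controllable ($b,Ab,\dots,A^{m-1}b$ are independent). Starting from a fixed $X_0\in\mathbb R^{m\times d}$, it responds to the symbol $a$ by

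$$X\leftarrow\Phi X+\frac1N\,b\,u_a,\qquad \Phi=I+\frac AN. \tag{1}$$

The SLWE is the case $m=1$, $A=-1$, $b=1$, with $X$ listing the first $d$ estimated probabilities. A bank of $m$ SLWEs with distinct rates corresponds to a diagonal $A$. The parameter $N$ need not be an integer.

For a word $w$, let $F_w$ be the composition of its updates. This is an affine map with linear part $\Phi^{|w|}$. We call $|w|/N$ the *duration* of $w$. An automaton has *accuracy* $\varepsilon$ if its output $\hat X(w)$ satisfies

$$E\,|\hat X(w)-F_w(X_0)|^2\le\varepsilon^2\quad\text{for every finite word }w,$$

where $|\cdot|$ is the Euclidean norm. We assume throughout that $N$ is sufficiently large and that

$$N^{-\alpha_0}\le\varepsilon\le N^{-1/2}. \tag{2}$$

Positive constants $c,C$, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, may depend on $r,A,b,X_0,\alpha_0$. They do not depend on $N$ or $\varepsilon$.

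A constant factor in the accuracy is harmless. Our lower bounds are proved for accuracy $O(\varepsilon)$, and our formulas change by bounded factors when $\varepsilon$ is replaced by $\varepsilon/C$. We may therefore make a fixed change of coordinates, given by Lyapunov's theorem, so that $\|\Phi\|\le1-c/N$. All the points $F_w(X_0)$ then lie in a fixed closed ball $\mathcal B$. We also use $\Phi^k=I+O(|k|/N)$ for $|k|=O(N)$.

### 4.2 The Direct Solution

On reading $a$, the SDWE in effect draws a symbol $a'$ from its current estimate and adds $(u_a-u_{a'})/N$. The mean of this step is the SLWE update, and its variance is at most $N^{-2}$. From a common starting point, the mean squared distance between the two estimators is therefore at most

$$\frac{N^{-2}}{1-(1-1/N)^2}\le\frac1N.$$

So the SDWE has accuracy $N^{-1/2}$, with $\binom{N+d}{d}=\Theta(N^d)$ states.

For higher accuracy, the direct solution applies (1), projects onto $\mathcal B$, and rounds to a uniform grid of spacing $c\varepsilon N^{-\gamma}$. It rounds without bias if $\gamma=1/2$, and to the nearest point if $\gamma=1$. Summing the same kind of geometric series gives accuracy $\varepsilon$ with

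$$\Theta\big((N^\gamma/\varepsilon)^{md}\big) \tag{3}$$

states. This solution rounds at every step, and makes no use of the fact that counts of symbols are integers.

## 5 Design of the Optimal Automata

Over a short duration $\tau$, the effect of the input can be expanded in powers of $1/N$. The coefficient of the $j$-th term is an integer multiple of $N^{-j}$ and has size $O(\tau^j)$. It can be stored exactly at resolution $N^{-j}$. Alternatively, we can afford one rounding error of size $\varepsilon\tau^\gamma$ per duration $\tau$, and balancing this against $\tau^j$ gives the resolution $\varepsilon^{j/(j-\gamma)}$. This leads to

$$h_j=\max\big\{N^{-j},\ \varepsilon^{j/(j-\gamma)}\big\},\qquad j=1,2,\dots, \tag{4}$$

where the second entry is read as $0$ if $j=\gamma=1$. Let $h_{(1)}\le\dots\le h_{(m)}$ be the $m$ smallest terms of this sequence. Also put

$$h_*=\frac1N\big(\varepsilon N^{1-\gamma}\big)^{1/(1+\gamma d)}. \tag{5}$$

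**Theorem 1** *Fix a linear weak estimator of order $m$, and assume (2). For both randomized ($\gamma=1/2$) and deterministic ($\gamma=1$) automata, the least number of states of a clocked automaton with accuracy $\varepsilon$ is*

$$\Theta\big((h_{(1)}h_{(2)}\cdots h_{(m)})^{-d}\big).$$

**Theorem 2** *Assume (2), and consider time-invariant automata, randomized or deterministic.*

*(a) For the SLWE, the least number of states giving accuracy $\varepsilon$ is $\Theta\big(\min\{h_{(1)},h_*\}^{-d}\big)$.*

*(b) For a fixed linear weak estimator of order $m$ and $\varepsilon\le N^{-3m}$, it is of the order given in Theorem 1.*

We prove the two theorems together. This section gives the upper bounds, which come from a single construction. Section 6 gives the lower bounds.

**Lemma 1** *Let $J=\{j_0+1,\dots,n\}$, where $j_0\ge0$ and $n=j_0+m$ is bounded. Let $1/N\le\tau\le1$ and $h=\varepsilon\tau^\gamma$, and let spacings $\delta_j\le h$ be given for $j\in J$. Assume:*

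*(D1) $\tau^{n+1}\le h$ and $\max\{\tau^n,h\}\le N^{-j_0}$.*

*(D2) Each $j\in J$ is designated either exact or rounded. If it is exact, $\delta_j=N^{-j}$. If it is rounded, $\delta_j=\varepsilon\tau_j^\gamma\ge\tau_j^{\,j}$ for some $\tau_j\in[1/N,\tau]$.*

*Then there is a clocked automaton with accuracy $O(\varepsilon)$ and $O(\prod_{j\in J}\delta_j^{-d})$ states. It can be taken to be time-invariant if, in addition,*

*(D3) $j_0\ge1$ and $\tau N\,\big(N\max\{\tau^2,h\}\big)^d\le1$.*

**Proof:** Put $q=\lceil\tau N\rceil$ and $R_j=\max\{\tau^j,h\}$.

*Step 1: Digits.* Let $G=N(\Phi^{-1}-I)=-A+O(1/N)$ and $b_j=G^{j-1}b$. Since $A$ is invertible, any $m$ consecutive vectors $b_j$ of bounded index form a basis whose matrix and inverse are bounded. For integers $k=O(q)$ and bounded $i$, Taylor's formula gives

$$\Phi^{-k}=\sum_{l<i}\binom kl N^{-l}G^l+O(\tau^i). \tag{6}$$

The coefficients $\binom kl$ are integers of size $O(q^l)$, also for negative $k$.

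A *digit vector* is a tuple $\mu=(\mu_1,\dots,\mu_n)$ of rows in $\mathbb R^d$ with $\mu_j\in N^{-j}\mathbb Z^d$ for $j\le j_0$. Define

$$\langle\mu\rangle=\sum_{j\le n}b_j\mu_j,\qquad U_s=\{\langle\mu\rangle:\ |\mu_j|\le sR_j\text{ for all }j\}.$$

For fixed $s$ and $k=O(q)$, we have

$$\Phi^kU_s\subset U_C. \tag{7}$$

To see this, expand $\Phi^kb_j\mu_j$ by (6) up to $b_n$. The coefficient of $b_{j+l}$ is $O(R_{j+l})$, and lies in $N^{-j-l}\mathbb Z^d$ if $j+l\le j_0$. The remainder is $O(h)$ by (D1), and we express it in the basis $(b_j)_{j\in J}$.

Next we claim that

$$\operatorname{vol}U_1\ge cV,\qquad V=\prod_{j\le j_0}(R_jN^j)^d\prod_{j\in J}R_j^d. \tag{8}$$

It suffices that $\mu\mapsto\langle\mu\rangle$ be injective on the box defining $U_s$, for a small constant $s$. Suppose that a nonzero difference $\mu$ of two points in this box has $\langle\mu\rangle=0$. Its first nonzero digit has an index $i\le j_0$, because $(b_j)_{j\in J}$ is a basis. Taking the coefficient of $b_i$ in the basis $b_i,\dots,b_{i+m-1}$ gives

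$$N^{-i}\le|\mu_i|\le CsR_{i+m}.$$

But (D1) gives $h\le N^{-i}$ and $\tau^{i+m}\le N^{-j_0(i+m)/(j_0+m)}\le N^{-i}$. This is a contradiction for small $s$, which proves (8).

*Step 2: Moving grids.* Let $k=O(q)$. For exact $j$, put $\varphi_j^k(\mu)=\mu_j$. For rounded $j$, put $q_j=\lceil\tau_jN\rceil$, $k_j=q_j\lfloor k/q_j\rfloor$, and

$$\varphi_j^k(\mu)=\sum_{i\le j}\binom{-k_j}{j-i}N^{-(j-i)}\mu_i.$$

Together with $\mu_1,\dots,\mu_{j_0}$, these form a triangular coordinate system with unit diagonal and bounded coefficients. Let $\mathcal L_k$ be the set of digit vectors with $\varphi_j^k(\mu)\in\delta_j\mathbb Z^d$ for all $j\in J$.

Any digit vector can be moved into $\mathcal L_k$ by changing its digits in $J$ by $O(h)$. Choosing the digits in increasing order shows that a box $|\mu_j|\le CR_j$ contains

$$O\Big(V\prod_{j\in J}\delta_j^{-d}\Big) \tag{9}$$

points of $\mathcal L_k$.

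*Step 3: States.* A configuration is a triple $(z,k,\mu)$, where $z$ lies in a finite set $Z$ of *anchors*, $\mu\in\mathcal L_k$, and $|\mu_j|\le c_2R_j$ for all $j$. Its output is

$$\Phi^k(z+\langle\mu\rangle).$$

It is *fresh* if $|k|<q$ and $|\mu_j|\le c_1R_j$ for all $j$. The constants $c_1<c_2$ are chosen below. Let $\mathcal B'$ be a sufficiently large fixed ball.

With a clock, $k\in\{0,\dots,q-1\}$ is the time modulo $q$ and is not stored. Choose $Z\subset\mathcal B'$ maximal such that the sets $z+U_1$ are disjoint. Then $|Z|\le C/V$ by (8), and $\mathcal B'\subset Z+U_2$ by maximality. The number of states follows from (9).

Without a clock, we store $k$ and let $-q<k<2q$. Choose $Z\subset\mathcal B'$ maximal such that the sets

$$T(z)=\bigcup_{0\le k<q}\Phi^k(z+U_1)$$

are disjoint. By maximality and (7), every point of $\mathcal B'$ lies in $\Phi^k(z+U_C)$ for some $z\in Z$ and $|k|<q$.

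We show that the $q$ pieces of $T(z)$ overlap little on average. Suppose that $X$ lies in pieces $k$ and $k+l$. Then $\Phi^lX-X\in U_C$. On the other hand, $\Phi^lX-X=lAX/N+O(\tau^2)$. Since $j_0\ge1$, the set $U_C$ lies within $O(R_2)$ of $b\,\mathbb Z^d/N$. Fix a row vector $y$ with $yb=1$. It follows that

$$\operatorname{dist}(l\,yAX,\ \mathbb Z^d)\le CNR_2.$$

The map $X\mapsto yAX$ is a fixed surjection onto $\mathbb R^d$. Hence, for each $l\ge1$, the points of a bounded region that satisfy this inequality have volume $O((NR_2)^d)$. Integrating the number of pieces that contain $X$, and using (8) and (D3), we obtain

$$c\,|Z|\,qV\le C\big(1+q(NR_2)^d\big)\le C.$$

With (9), this again gives the required number of states. The saving in anchors pays for storing $k$.

In both cases, for large $c_1$, every point within distance $1$ of $\mathcal B$ is within some $\rho=O(h)$ of a fresh output. With a clock this holds for each $k$ separately. For $X\in\mathcal B$ and any unit vector $e$, there is thus a fresh output within $\rho$ of $X+2\rho e$. By the separating hyperplane theorem, $X$ is a convex combination of fresh outputs within distance $3\rho$. So $X$ can be rounded to a fresh configuration with error $O(h)$, and without bias in the randomized case. The initial configuration is a fresh one within $O(h)$ of $X_0$.

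*Step 4: Transitions.* On reading $a$, first increase $k$ by one. For this new $k$, (6) gives

$$\frac1N\Phi^{-k}b=\sum_{j\le n}(v_j+\xi_j)b_j,\qquad v_j=\binom{k}{j-1}N^{-j},$$

where $\xi_j=0$ for $j\le j_0$, and $|\xi_j|\le C\tau^n/N\le Ch/q$ otherwise. Add $(v_j+\xi_j)u_a$ to each $\mu_j$. This applies (1) to the output exactly.

Now round each $\varphi_j^k(\mu)$, $j\in J$, to $\delta_j\mathbb Z^d$. Use unbiased rounding to adjacent grid values if $\gamma=1/2$, and nearest rounding if $\gamma=1$.

A *scheduled restart* occurs when $k$ reaches $q$ (with a clock) or $2q$ (without one). Otherwise, an *overflow restart* occurs if some $|\mu_j|$ exceeds $c_2R_j$. In either case, within the same transition, project the output onto $\mathcal B$ and round it to a fresh configuration as in Step 3.

*Step 5: Accuracy.* The *cost* of a rounding is the conditional expectation of the $(1/\gamma)$-th power of its error. Rounding a number at distance $s$ from $\delta\mathbb Z$ costs at most $\delta^{1/\gamma-1}s$. Passing from the coordinates $\varphi_j^k$ to the digits or the output changes costs by bounded factors and preserves unbiasedness.

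For exact $j$, the distance to the grid before rounding is $O(h/q)$. For rounded $j$, Vandermonde's identity gives

$$0\le\sum_{i\le j}\binom{-k_j}{j-i}N^{-(j-i)}v_i=\binom{k-k_j}{j-1}N^{-j}\le\frac{\tau_j^{j-1}}N\le\frac{2\delta_j}{q_j}.$$

The distance is therefore $O(h/q+\delta_j/q_j)$, except when $q_j$ divides $k$. On those steps the cost is $O(\delta_j^{1/\gamma})$.

Call the stretch up to and including the next restart a *run*. A run has at most $3q$ steps. Since $\delta_j^{1/\gamma}/q_j=O(h^{1/\gamma}/q)$ for rounded $j$, its total cost is always $O(h^{1/\gamma})$.

The unrounded increments add $O(R_j)$ to $\mu_j$ during a run. For large $c_2$, overflow is thus impossible in the deterministic case. In the randomized case, the martingale maximal inequality bounds its probability by $1/2$ in each run, conditionally on the past. Scheduled restarts are at least $q$ steps apart. Hence any $q$ consecutive steps meet $O(1)$ runs on average, and have expected cost $O(h^{1/\gamma})$.

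Let $e_t$ be the output error after $t$ symbols. Projection onto $\mathcal B$ cannot increase it. Orthogonality if $\gamma=1/2$, and the triangle inequality if $\gamma=1$, give

$$E|e_{t+1}|^{1/\gamma}\le(1-c/N)\,E|e_t|^{1/\gamma}+E[\text{cost of step }t+1].$$

Summing in groups of $q$ steps yields $E|e_t|^{1/\gamma}\le Ch^{1/\gamma}/\tau=C\varepsilon^{1/\gamma}$ for all $t$. ∎

**Proof of the upper bounds in Theorems 1 and 2:** Write $\varepsilon=N^{-\alpha}$ and $p=\lfloor\alpha+\gamma\rfloor\ge1$. For $j\le p$, the terms $h_j=N^{-j}$ decrease. For $j>p$, the terms $h_j=\varepsilon^{j/(j-\gamma)}$ increase and stay below $\varepsilon$. The $m$ smallest terms can therefore be indexed by an interval $J=\{j_0+1,\dots,n\}$ with $j_0\le p\le n$. A weighted geometric mean of the two entries in (4) gives

$$h_j\ge\varepsilon N^{-\gamma}, \tag{10}$$

which is also clear when $j=\gamma=1$.

Take $\delta_j=h_j$, $h=h_{(m)}$ and $\tau=(h/\varepsilon)^{1/\gamma}$. Then $1/N\le\tau<1$. Condition (D2) holds with $j$ exact for $j\le p$, and with $\tau_j=\varepsilon^{1/(j-\gamma)}$ for $j>p$.

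For (D1), the inequality $h\le h_{n+1}$ gives $\tau^{n+1}\le h$. The second part is trivial if $j_0=0$. Otherwise $h\le h_{j_0}=N^{-j_0}$, and there are two possibilities:

- $n>p$ and $h=h_n$. Then $\tau^n=h\le N^{-j_0}$.
- $h=N^{-j_0-1}$. Then $\tau^n\le h^{n/(n+1)}\le N^{-j_0}$.

Lemma 1 now gives the upper bound in Theorem 1.

For Theorem 2, observe that

$$(\tau N)^3\le N\quad\Longrightarrow\quad\tau N(N\tau^2)^d\le1. \tag{11}$$

In part (b), $n\ge p\ge3m$, so $j_0\ge1$. By (D1), $(\tau N)^n\le N^m$, so (11) applies. Also $Nh\le N^{-2}$. Thus (D3) holds.

In part (a), the quantity $\tau N(Nh)^d$, with $\tau=(h/\varepsilon)^{1/\gamma}$, increases with $h$ and equals $1$ at $h=h_*$. Moreover, $h_*\le1/N$.

First suppose that $h_{(1)}<h_*$. Then $J=\{n\}$ with $n\ge2$, and $\tau N(Nh)^d<1$. If $n\ge3$, then (D1) gives the hypothesis of (11). If $n=2$, then either $h=\tau^2$, or $\tau^3\le h=N^{-2}$ and (11) applies. So (D3) holds in every case.

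Now suppose that $h_*\le h_{(1)}$. Then $p=1$, because $h_{(1)}\le N^{-2}$ would make the quantity above less than $1$ at $h=h_{(1)}$. Hence $h_*\le h_2=\varepsilon^{2/(2-\gamma)}$. For $\tau_*=(h_*/\varepsilon)^{1/\gamma}$ we obtain

$$\tau_*^2\le h_*\le1/N,\qquad \tau_*N=(Nh_*)^{-d}\ge1. \tag{12}$$

Apply Lemma 1 with $J=\{2\}$, $\tau=\tau_2=\tau_*$ and $\delta_2=h_*$. Conditions (D1)–(D3) follow from (12). ∎

## 6 The Lower Bounds

Fix an $S$-state automaton with accuracy $O(\varepsilon)$. We attach a point, called a *centre*, to each state, and show that the centres follow (1) with little total loss. We then use inputs at many time scales to force the centres to spread out.

Feed the automaton a concatenation of independent random words whose maximal durations sum to at most $1$. If the automaton is clocked, each word is required to have a fixed length. The boundaries between words are *checkpoints*. Let $M_t$ and $X_t$ be the state and the continuous estimate at checkpoint $t$.

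**Lemma 2** *There are centres $\bar X_t$, each a function of $M_t$, and numbers $0\le H_0\le H_1\le\dots\le C\varepsilon^{1/\gamma}$ such that, if $w$ is the input between checkpoints $t\le t'$,*

$$E\,|\bar X_{t'}-F_w(\bar X_t)|^{1/\gamma}\le H_{t'}-H_t.$$

*For the SLWE, the centres lie in $[0,1]^d$.*

**Proof:** Put $\Delta=\bar X_{t'}-F_w(\bar X_t)$ and $e_t=\bar X_t-X_t$, so that $e_{t'}=\Phi^{|w|}e_t+\Delta$. Let $\tau$ be the sum of the maximal durations between the two checkpoints.

In the randomized case, take $\bar X_t=E[X_t\mid M_t]$ and $D_t=E|e_t|^2\le C\varepsilon^2$. Given $M_t$, the error $e_t$ has mean zero and is independent of $(w,M_{t'})$. Hence

$$D_{t'}=E|\Phi^{|w|}e_t|^2+E|\Delta|^2\ge D_t-C\tau\varepsilon^2+E|\Delta|^2.$$

In the deterministic case, consider the possible values of $X_t$ given $M_t$. They form a finite set of diameter $O(\varepsilon)$. Let $\bar X_t$ be its entrywise maximum. Then $e_t$ has nonnegative entries, and we let $D_t$ be their expected sum. For every $X$ in this set, the point

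$$F_w(X)=F_w(\bar X_t)+X-\bar X_t+O(\tau\varepsilon)$$

is a possible value given $M_{t'}$. Maximizing each entry over $X$ shows that all entries of $\Delta$ are at least $-C\tau\varepsilon$. Since $\Delta=e_{t'}-e_t+O(\tau\varepsilon)$, we get $E|\Delta|\le D_{t'}-D_t+C\tau\varepsilon$.

In both cases, let $H_t$ be $D_t$ plus $C\varepsilon^{1/\gamma}$ times the sum of the maximal durations before $t$. ∎

The next lemma provides words that move the estimate by a prescribed small amount.

**Lemma 3** *Let $j$ be bounded, $a\le d$, and $N^{-j}\le\sigma\le1$. There are words $w(s)$, $0\le s\le1$, of a common duration $O(\sigma^{1/j})$, such that for all $X$,*

$$F_{w(s)}(X)-F_{w(0)}(X)=\sigma\Big[s\,A^{j-1}b\,u_a+O\Big(\sigma^{1/j}+\frac1{N\sigma^{1/j}}\Big)\Big].$$

**Proof:** Put $\beta=2^{(j-1)(j-2)/2}$, $L=\lceil N(\sigma/\beta)^{1/j}\rceil$, and

$$\Pi(x)=\prod_{i=0}^{j-2}\big(x^{2^iL}-1\big).$$

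All $2^{j-1}L$ coefficients of $(1+x+\dots+x^{L-1})\Pi(x)$ equal $\pm1$. Index the positions of a word of this length by their age, the last position having age $0$. In $w(0)$, put $a$ where the corresponding coefficient is $-1$, and $r$ elsewhere. Obtain $w(s)$ by exchanging $a$ and $r$ at the ages whose residue modulo $L$ is below $\lfloor sL\rfloor$. The difference of the two maps is

$$\frac1N\sum_{0\le t<\lfloor sL\rfloor}\Phi^t\,\Pi(\Phi)\,b\,u_a.$$

The result follows from $\Phi^t=I+O(L/N)$ and $\Pi(\Phi)=\beta(L/N)^{j-1}(A^{j-1}+O(L/N))$. ∎

These words are short enough for our purposes once $\sigma\ge h_j$. Precisely,

$$\varepsilon\sigma^{\gamma/j}\le(\sigma h_j)^{1/2}\qquad(h_j\le\sigma\le1). \tag{13}$$

If $\gamma/j\le1/2$, this follows from $\varepsilon\le h_j^{1-\gamma/j}$. In the remaining case $\gamma=j=1$, it follows from $\varepsilon\le N^{-1/2}$.

Now let $J$ be any interval of $m$ indices, with bounded largest element $n$, on which $h_j\le N^{-1/2}$. Round these $h_j$ up to powers of two and sort them as $g_1\le\dots\le g_m$. Let $J_l\subset J$ index the first $l$ of them. Put $g_{m+1}=\theta$, a small constant power of two.

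A subset of $\mathbb R^{m\times d}$ is called *$l$-sparse* if it is a union of dyadic cubes of side $g_l$, with at most $\zeta(g_{l+1}/g_l)^{ld}$ of them in each dyadic cube of side $g_{l+1}$.

**Lemma 4** *There are constants $\theta,\zeta>0$ with the following property. Let $0<\tau_0\le N^{-1/2}$ satisfy $\varepsilon\tau_0^\gamma\le g_1$. Let $W$ be a random word of duration $O(\tau_0)$, of fixed length if the automaton is clocked. Then there are centres $\bar X,\bar X'$, each taking at most $S$ values, with $\bar X$ independent of $W$, such that:*

*(i) $\Pr(\bar X\in\mathcal E)\le1/(10m)$ for every $l\le m$ and every $l$-sparse set $\mathcal E$;*

*(ii) $E|\bar X'-F_W(\bar X)|\le C\varepsilon\tau_0^\gamma$.*

**Proof:** Let $K$ be a large power of two, and put

$$\omega=\theta^{1/n}+K^{-1/(4n)}+N^{-1/2}.$$

Until $K$ and $\theta$ are fixed at the end, constants do not depend on them.

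*Step 1: Probes.* There is one type of probe for each pair $(l,\kappa)$, where $1\le l\le m$ and $\kappa$ is a power of two with $K\le\kappa\le g_{l+1}/g_l$. Its *rank* is $l$ and its *amplitude* is $\sigma=\kappa g_l$. The probe concatenates the words of Lemma 3 for all $j\in J_l$ and $a\le d$, with independent uniform parameters. Write $s=(s_j)_{j\in J_l}$, $s_j\in[0,1]^d$, for these parameters.

Up to an error $O(\sigma(\sigma^{1/n}+\kappa^{-1/n}))$, the probe acts as the map

$$\Psi(X)=\Psi_0(X)+\sigma\sum_{j\in J_l}A^{j-1}b\,s_j, \tag{14}$$

where $\Psi_0$ is its action when $s=0$. By (13), its duration is at most

$$C\min\big\{\sigma^{1/n},\ (g_l\kappa^{1/2}/\varepsilon)^{1/\gamma}\big\}.$$

*Step 2: The input.* Number the types $1,\dots,I$ by decreasing amplitude $\sigma_i$. Give type $(l,\kappa)$ the *tolerance* $g_l\kappa^{3/4}$. Add a type $I+1$, consisting of a copy of $W$, with tolerance $K^{3/4}\varepsilon\tau_0^\gamma$. The tolerances are nonincreasing. Let $Q_i\ge1$ be the least power of two for which $\varepsilon Q_i^{-\gamma}$ is at most the tolerance of type $i$. Then $Q_i$ divides $Q_{i+1}$.

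A block of type $I+1$ is one copy of $W$. A block of type $i\le I$ is a probe of type $i$ followed by $Q_{i+1}/Q_i$ blocks of type $i+1$. The input consists of $Q_1$ blocks of type $1$, with all probes and copies of $W$ independent. It contains $Q_i$ blocks of type $i$, and its duration is at most

$$C\sum_{(l,\kappa)}\big(\sigma^{1/n}+\kappa^{-1/4}\big)+C(\tau_0+K^{-3/4})\le C\omega.$$

For small $\omega$, Lemma 2 applies.

*Step 3: A good chain of blocks.* Choose a block of type $I+1$ uniformly. The block of type $i$ containing it is uniform among $Q_i$ disjoint blocks. Let $\eta_i$ be the increase of $H$ over that block. By Jensen's inequality, the average of $\eta_i^\gamma$ is at most $C\varepsilon Q_i^{-\gamma}$. By Markov's inequality, we can fix one chain of nested blocks for which

$$\sum_{i\le I}\frac{\eta_i^\gamma}{\sigma_i}\le CK^{-1/4},\qquad \eta_{I+1}^\gamma\le CK^{3/4}\varepsilon\tau_0^\gamma.$$

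From now on, $\bar X_i$ denotes the centre at the start of the $i$-th block of this chain. Put $\bar X=\bar X_{I+1}$, and let $\bar X'$ be the centre at the end of the innermost block. This gives (ii).

Between $\bar X_i$ and $\bar X_{i+1}$, the automaton reads one probe, with parameter $s^{(i)}$, followed by a word $w_i$ made of complete smaller blocks. Let $f_i=F_{w_i}\circ\Psi_i$, with $\Psi_i$ as in (14), and let $\rho_i=|\bar X_{i+1}-f_i(\bar X_i)|$. Lemma 2 and the error bound for (14) give

$$\sum_{i\le I}\frac{E\rho_i}{\sigma_i}\le C\omega. \tag{15}$$

Define $Y_i=f_I\circ\dots\circ f_i(\bar X_i)$ and $Y_{I+1}=\bar X$. The maps $f_i$ are contractions, so $|Y_{i+1}-Y_i|\le\rho_i$.

*Step 4: The centres avoid sparse sets.* Fix $l$ and an $l$-sparse set $\mathcal E$. We shall take $\zeta<K^{-md}$. If there are no types of rank $l$, this forces $\mathcal E$ to be empty. Otherwise, let these types be $i_1,\dots,i_2$. Their amplitudes halve from $g_{l+1}$ down to $Kg_l$.

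Let $\mathcal G$ be the $\sigma$-field generated by $\bar X_{i_1}$, the words $w_i$ with $i\ge i_1$, and the parameters $s^{(i)}$ with $i>i_2$. Let $Y^0$ be the value of $Y_{i_1}$ when $s^{(i_1)},\dots,s^{(i_2)}$ are replaced by zero. It is $\mathcal G$-measurable. By (15), with probability at least $1-C\omega$ we have $\sum_i\rho_i/\sigma_i\le1$, and hence

$$|\bar X-Y_{i_2}|\le Kg_l,\qquad |\bar X-Y^0|\le Cg_{l+1}.$$

Let $\pi:\mathbb R^{m\times d}\to\mathbb R^{l\times d}$ extract the coefficients indexed by $J_l$ in the basis $(A^{j-1}b)_{j\in J}$. Take the part of $\mathcal E$ within $Cg_{l+1}$ of $Y^0$, enlarge it by $Kg_l$, and call its image under $\pi$ the set $\mathcal E'$. This set is $\mathcal G$-measurable, and

$$\operatorname{vol}\mathcal E'\le C\zeta(Kg_{l+1})^{ld},\qquad \Pr(\bar X\in\mathcal E)\le C\omega+\Pr(\pi Y_{i_2}\in\mathcal E').$$

The whole input has duration $O(\omega)$. So, for $i'\le i$, the point $\pi Y_{i'}$ is an affine function of $s^{(i)}$ whose linear part is $\sigma_i$ times a matrix within $O(\omega)$ of the identity. Conditioning on $\mathcal G$ and the other parameters $s^{(i)}$ therefore gives

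$$\Pr(\pi Y_{i_1}\in\mathcal E')\le C\zeta K^{ld}.$$

For $i_1\le i<i_2$, condition on $\mathcal G$, on $\bar X_i$ and $\bar X_{i+1}$, and on all the parameters of the chain except $s^{(i+1)}$. That parameter is still uniform. Thus $\pi Y_i$ and $\pi Y_{i+1}$ are uniform on two translates of a parallelepiped close to a cube of side $\sigma_{i+1}=\sigma_i/2$. The translation has size $O(\rho_i)$, so the total variation distance is $O(\rho_i/\sigma_i)$.

Summing over $i$ and using (15), we obtain

$$\Pr(\bar X\in\mathcal E)\le C\omega+C\zeta K^{md}.$$

Choose $K$ large and $\theta$ small, and then $\zeta$ small. This proves (i). ∎

**Proof of the lower bounds in Theorems 1 and 2:** Apply Lemma 4 to the interval $J$ of the $m$ smallest terms of (4), with $W$ empty and $\tau_0=1/N$. This choice is allowed by (10).

Let $\Lambda$ be the set of values of $\bar X$. For $X\in\Lambda$, let $n_l(X)$ count the points of $\Lambda$ in the dyadic cube of side $g_l$ containing $X$. The occupied cubes of side $g_l$ on which

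$$n_l\ge\zeta^{-1}(g_l/g_{l+1})^{ld}\,n_{l+1}$$

form an $l$-sparse set. By (i), some $X\in\Lambda$ avoids all $m$ of these sets. Since $n_1(X)\ge1$,

$$S\ge n_{m+1}(X)\ge\zeta^m\prod_{l=1}^m\Big(\frac{g_{l+1}}{g_l}\Big)^{ld}=\zeta^m\theta^{md}\prod_{l=1}^mg_l^{-d}.$$

This completes Theorem 1 and Theorem 2(b). It also proves Theorem 2(a) when $h_{(1)}<h_*$.

It remains to treat a time-invariant automaton for the SLWE when $h_*\le h_{(1)}$. Here we use a word of random length. Put $g=Nh_*$ and $q=\lceil\tau_*N\rceil$. By (12),

$$g\le1,\qquad q^2/N\le4g,\qquad 1\le qg^d\le2.$$

Choose $k$ uniformly in $\{dq,\dots,(d+1)q-1\}$, and independently choose $\nu$ uniformly in $\{0,\dots,q-1\}^d$. Let $W$ have length $k$, with $\nu_a$ copies of each symbol $a\le d$ followed by copies of $r$. For $X\in[0,1]^d$,

$$NF_W(X)=NX-kX+\nu+O(q^2/N).$$

Apply Lemma 4 with $J=\{1\}$ and $\tau_0=\tau_*$, and let $\Lambda'$ be the set of values of $\bar X'$. By (ii) and Markov's inequality, there is $R=O(g)$ such that

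$$\Pr\big(\operatorname{dist}(N\bar X-k\bar X+\nu,\ N\Lambda')\le R\big)\ge\tfrac9{10}. \tag{16}$$

Only points of $\Lambda'$ within distance $C_1q/N$ of $\bar X$ can contribute to this event, for a constant $C_1$.

For a large constant $\Gamma$, call $X\in[0,1]^d$ *bad* if either of the following holds:

- More than $\Gamma$ integers $0\le l<q$ satisfy $\operatorname{dist}(lX,\mathbb Z^d)\le2R$.
- More than $\Gamma S(q/N)^d$ points of $\Lambda'$ lie within $C_1q/N$ of $X$.

Consider a dyadic cube of side $g_1=\Theta(1/N)$ that contains a bad point. All its points satisfy the same condition, with the radii enlarged to $Cg$ and $Cq/N$ respectively. Over a bounded region, the two enlarged counts have integrals $O(1+qg^d)=O(1)$ and $O(S(q/N)^d)$. These cubes therefore have total volume $O(1/\Gamma)$. For large $\Gamma$ they form a $1$-sparse set, so $\bar X$ is bad with probability at most $1/10$.

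Fix a value $X$ of $\bar X$ that is not bad, and a point $z\in\Lambda'$. Suppose that $|NX-kX+\nu-Nz|\le R$ is solvable in $\nu$ for two lengths $k$. Their difference $l$ then satisfies $\operatorname{dist}(lX,\mathbb Z^d)\le2R$. So at most $\Gamma$ lengths work, and for each of them $O(1)$ vectors $\nu$ work. Summing over the relevant points $z$, (16) gives

$$\frac8{10}\le\Gamma S\Big(\frac qN\Big)^d\cdot\frac\Gamma q\cdot\frac C{q^d}=\frac{C\Gamma^2S}{qN^d}.$$

Hence $S\ge cqN^d\ge c\,h_*^{-d}$, which completes Theorem 2. ∎

**Remarks:**

- The theorems count states. They do not bound the work needed to compute a transition, and the constants have not been optimized.
- The criterion is fidelity to the continuous estimator on every sequence. An automaton that only has to perform well for a restricted class of sources may be smaller.
- Some lower limit on $\varepsilon$ in (2) is necessary. Consider the SLWE with integer $N$ and $\varepsilon\le N^{-N}$. For $1\le k\le N$, the increments $\Phi^{-k}/N$ are multiples of $(N-1)^{-N}$. A clocked automaton can thus keep $\Phi^{-k}X$ on a grid of spacing $\Theta(\varepsilon)$ and round only once in $N$ steps. It needs just $O(\varepsilon^{-d})$ states.

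## 7 Comparison with the Direct Solution and the SDWE

Let $\varepsilon=N^{-\alpha}$ with $\alpha\ge1/2$ fixed. Equality holds in (10) exactly when $j=\alpha+\gamma$. Likewise, $h_*\ge\varepsilon N^{-\gamma}$, with equality exactly when $\alpha+\gamma=1$. For the SLWE, the direct solution (3) therefore has the optimal order of size if and only if $\alpha+\gamma$ is an integer. Otherwise it loses a power of $N$. Table 1 gives examples.

**Table 1:** The exponent of $N$ in the number of states, for randomized discretizations of the binomial SLWE with accuracy $N^{-\alpha}$.

| $\alpha$ | 1/2 | 3/4 | 1 | 3/2 | 5/3 | 2 | 5/2 |
|---|---|---|---|---|---|---|---|
| Direct solution | 1 | 5/4 | 3/2 | 2 | 13/6 | 5/2 | 3 |
| Optimal, time-invariant | 1 | 7/6 | 4/3 | 2 | 2 | 12/5 | 3 |
| Optimal, clocked | 1 | 1 | 4/3 | 2 | 2 | 12/5 | 3 |

Three further consequences follow by substitution in (4) and (5).

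**The value of randomization in the SDWE.** At accuracy $N^{-1/2}$, every automaton needs $\Omega(N^{r-1})$ states, which the SDWE attains. A deterministic time-invariant automaton needs $\Theta(N^{(r-1)(1+1/(2r))})$ states. With a clock, deterministic automata again need only $\Theta(N^{r-1})$.

**Plateaus.** For every integer $j\ge2$, randomized automata for the SLWE need $\Theta(N^{j(r-1)})$ states, with or without a clock, throughout

$$j-\frac12\le\alpha\le j-\frac12+\frac1{2j+2}.$$

**Several time scales.** Discretizing $m$ SLWEs with distinct rates of order $1/N$ separately, each to accuracy $N^{-1/2}$, takes $\Theta(N^{md})$ states. The best joint randomized clocked automaton has exponent

$$d\sum_{j=1}^m\frac j{2j-1}$$

in place of $md$. For three binomial estimators, this is $N^{34/15}$ states in place of $N^3$.

## 8 Conclusion

For a fixed alphabet and polynomially small errors $\varepsilon\le N^{-1/2}$, we have determined the number of states needed to discretize the exponential average, within constant factors, for all four families of automata. The SDWE is optimal at the first point of this range. Beyond that point, the optimum is governed by the sequence (4), which balances exact counting against deferred rounding, and by the cost (5) of having no clock.

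The same sequence governs linear weak estimators of any fixed order $m$ when there is a clock or $\varepsilon\le N^{-3m}$. For time-invariant automata with $m\ge2$ and larger $\varepsilon$, Theorem 1 gives a lower bound, and the exact order remains open in general. So does the transition from polynomially to exponentially small errors.
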